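# Smooth Interpolation in Worst-Case Logarithmic Time per Update, for Online Regression and Model-Reference Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Lazily Adapted Constant Kinky Inference (LACKI)* learns a function online while estimating its Hölder constant. It gives worst-case guarantees, but each step takes time linear in the sample size, and it gains nothing from smoothness beyond Lipschitz continuity. We remove both restrictions. For every fixed dimension $d$ and smoothness $s>0$, we maintain an interpolant of $N$ arbitrary samples whose Hölder norm is within a constant factor of the least possible. Inserting a sample, deleting a sample and evaluating the interpolant each take $O(\log N)$ operations, deterministically and in the worst case, with $O(N)$ memory. The bounds of Fefferman and Klartag for batch data therefore hold, without loss, for changing data. We also show that, along any bounded trajectory, the resulting learning rule makes $O(\varepsilon^{-d/s})$ errors larger than $\varepsilon$, which is optimal. In model-reference adaptive control with $s>1$, the dimension of the reference trajectory replaces $d$ in this exponent.

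## 1 Introduction

A controller that learns while it runs must absorb a measurement and produce a prediction within every sampling period. Its inputs are generated by the closed loop, so they need not be independent or well spread. Both the accuracy and the running time of the learner should therefore be bounded in the worst case.

Lipschitz interpolation [1, 2] is designed for guarantees of this kind. Calliess [3] showed that the required Hölder constant can be estimated online, and used the resulting LACKI rule for adaptive control. Huang, Roberts and Calliess [4] later treated bounded stochastic noise. Two limitations remain. First, updates and predictions take linear time. Beliakov [2] organised batch data for logarithmic prediction time, and [3] ends by asking how such a structure could be updated online. Second, these rules are confined to Hölder exponents of at most one.

Beyond exponent one, even estimating the constant is difficult, since pairs of samples no longer determine it. Fefferman's finiteness principle [5] says that subsets of bounded size do, up to a constant factor. Fefferman and Klartag [6] compute an interpolant of nearly least $C^m$ norm with $O(N\log N)$ preprocessing and $O(\log N)$ work per evaluation. Their algorithm and its successors [7, 8, 9] take the whole data set as input. The obstacle to updating them is that one sample can change what is known everywhere. If all inputs in the plane lie on a line, for example, a single new input beside the line constrains the transverse derivative at all of them.

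We prove three results.

1. The least norm of a fit can be maintained up to a constant factor, together with such a fit, in worst-case time $O(\log N)$ per insertion, deletion and evaluation (Thm. 2.13). This holds for every smoothness and answers the question in [3]. It also gives an $O(N\log N)$ algorithm for Fefferman's problem of discarding outliers [7].
2. With a lazily adapted constant, the fit makes the optimal number of large prediction errors, up to a constant factor, along every trajectory (Thm. 2.16).
3. In closed loop, for $s>1$, the tracking rate depends on the dimension of the reference alone (Thm. 3.1). With exact observations and a reference on a curve, the total tracking error is finite in every state dimension.

The method is an elimination in boundedly many rounds. Each round joins local constraints by a sparse graph and replaces each edge by a simpler constraint. One update changes only $O(1)$ constraints in total. The interpolant is recovered by running through the rounds backwards, with one classical Whitney extension per round. The finiteness principle for finite sets is a consequence of the proof and is not assumed.

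Several ingredients are borrowed. Ordered labels, monotonic labels and Whitney convexity are Fefferman's [5]. Passing from constraints to pairs of constraints is the idea behind Shvartsman's theorem on Lipschitz selections of affine sets [10]. Shifted grids are due to Chan [11], and our use of constraints that survive many deletions is inspired by his dynamic coresets [12]. We also use the median pairing of Mulzer and Werner [13] and Overmars' gradual rebuilding [14].

On the learning side, [15, 16] treat classes defined by a first derivative, and [17, 18] bound the regret against smooth functions for arbitrary labels. For $d=1$, a bound of the type of Prop. 2.15 is due to Grant and Leslie [19]. For one fixed $\varepsilon$ and a known norm bound, the order $\varepsilon^{-d/s}$ can also be reached by majority vote over a net of exponential size.

Sec. 2 defines the rule and establishes its properties. Sec. 3 applies it to control, and Sec. 4 concludes. The appendix contains three supporting derivations.

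## 2 Smooth inference with lazily adapted constants

### 2.1 Local constraints

**Setting.** Fix integers $d\ge1$, $m\ge0$ and an exponent $\alpha\in(0,1]$, and put $s=m+\alpha$. We write $|x|$ for the maximum norm. For $F:\mathbb R^d\to\mathbb R$ let

$$\|F\|=\max\Big\{\max_{|\beta|\le m}\sup|\partial^\beta F|,\ \max_{|\beta|=m}\sup_{x\ne y}\frac{|\partial^\beta F(x)-\partial^\beta F(y)|}{|x-y|^\alpha}\Big\}.$$

Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and $s$.

A data set $\mathcal D$ consists of $N$ samples $(x_i,y_i,\tau_i)$ with distinct inputs $x_i\in\mathbb R^d$, values $y_i\in\mathbb R$ and tolerances $\tau_i\ge0$. Following [6], we call $F$ an *$M$-fit* of $\mathcal D$ if

$$\|F\|\le M\quad\text{and}\quad|F(x_i)-y_i|\le M\tau_i\ \text{ for all }i.$$

The infimum of such $M$ is denoted by $\|\mathcal D\|$. Exact interpolation is the case $\tau_i=0$.

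We use the exact real-number model of [8, Sec. 2.2]. Arithmetic, comparisons, $\exp$, $\log$, the floor function and finding the smallest dyadic interval containing two given ones each cost one operation. In running times, $\log N$ means $\log(N+2)$.

**Jets.** Let $\mathcal P$ be the space of polynomials of degree at most $m$, and let $J_xF\in\mathcal P$ be the Taylor polynomial of $F$ at $x$. Let $\mathcal M$ be the set of multi-indices with $|\beta|\le m$, and put $D=|\mathcal M|$. The coordinates and norm of $p\in\mathcal P$ *at $(x,\delta)$* are

$$[p]_\beta=\delta^{|\beta|-s}\,\partial^\beta p(x)/\beta!,\qquad |p|_{x,\delta}=\max_\beta|[p]_\beta|.$$

Let $B(x,\delta)$ be the unit ball of this norm. We put $B(x,0)=\{0\}$, so that a finite bound on $|p|_{x,0}$ means $p=0$. By the definition and Taylor's theorem,

$$|p|_{x,\delta'}\le(\delta/\delta')^\alpha|p|_{x,\delta}\le(\delta'/\delta)^m|p|_{x,\delta'}\qquad\text{if }0<\delta\le\delta',\tag{1}$$

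$$|p|_{y,\delta}\lesssim|p|_{x,\delta},\qquad|J_xF-J_yF|_{x,\delta}\lesssim\|F\|\qquad\text{if }|x-y|\lesssim\delta.\tag{2}$$

**Labels.** A *label* is a set $A\subseteq\mathcal M$. Its weight is $w(A)=\sum_{\beta\in A}(s-|\beta|)$. Let $\prec$ be the graded lexicographic order on $\mathcal M$. We order labels by increasing weight, then by decreasing sum of the $\prec$-ranks of their elements, and break remaining ties arbitrarily. A label thus becomes smaller if an element is removed, or is replaced by a $\prec$-later one.

Write $\mathbf 1_i$ for the $i$th unit multi-index. A label $A$ is *monotonic* if $\beta\in A$ and $\beta+\mathbf 1_i\in\mathcal M$ imply $\beta+\mathbf 1_i\in A$. List the monotonic labels as $\emptyset=A_0<\dots<A_r=\mathcal M$. By monotonicity, the space

$$\mathcal P_k=\{p\in\mathcal P:\partial^\beta p(x)=0\text{ for all }\beta\in A_k\}$$

does not depend on $x$.

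**Definition 2.1.** Let $\sigma\subset\mathcal P$ be compact, convex and symmetric. Using coordinates at $(x,\delta)$, put

$$V_A(\delta)=\max_{u_1,\dots,u_{|A|}\in\sigma}\big|\det([u_j]_\beta)_{\beta\in A,\,j}\big|,\qquad V_\emptyset=1,\qquad W(\delta)=\max_AV_A(\delta).$$

Note that $V_A(\delta)=\delta^{-w(A)}V_A(1)$.

- $A$ *dominates* $\sigma$ at $(x,\delta)$ if $V_A(\delta)\gtrsim W(\delta)$.
- $A$ *controls* $\sigma$ at $(x,\delta)$ if $|p|_{x,\delta}\lesssim1+\max_{\beta\in A}|[p]_\beta|$ for all $p\in\sigma$.
- $\sigma$ is *Whitney convex* at $x$ if $T^x_i(\sigma\cap B(x,\delta))\subseteq C\delta\sigma$ for all $i$ and all $\delta>0$. Here $T^x_ip$ is the jet at $x$ of $z\mapsto(z_i-x_i)p(z)$.

Each of these properties carries a constant, and the constants in our conclusions depend on those in the hypotheses. The construction has bounded depth, so all of them end up depending only on $d$ and $s$. Empty maxima are zero.

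**Definition 2.2 (Constraint).** A *constraint of level* $k\in\{0,\dots,r\}$ is a triple $a=(x_a,\delta_a,Z_a)$ with *scale* $\delta_a\in[0,1]$. Here $Z_a\subset\mathcal P\times\mathbb R$ is a symmetric polyhedron, given by $O(1)$ inequalities and not contained in $\mathcal P\times\{0\}$. We identify $\mathcal P$ with $\mathcal P\times\{0\}$, put $\sigma_a=Z_a\cap\mathcal P$, and require:

- (a) $B(x_a,\delta_a)\subseteq Z_a\subseteq CB(x_a,1)\times\mathbb R$;
- (b) $\sigma_a$ is Whitney convex at $x_a$;
- (c) for every $\delta>\delta_a$, one of $A_0,\dots,A_k$ dominates $\sigma_a$ at $(x_a,\delta)$.

For level $-1$, condition (c) is replaced by $\delta_a=1$. We write $|v|_a=\inf\{M>0:v\in MZ_a\}$. A function $F$ *satisfies $a$ with bound $M$* if $|(J_{x_a}F,1)|_a\le M$.

The *sample constraint* of $(x_i,y_i,\tau_i)$ has base point $x_i$, scale $0$ and

$$Z=\{(p,t):|p|_{x_i,1}\le1,\ |p(x_i)-ty_i|\le\tau_i\}.$$

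**Definition 2.3 (Combining constraints).** Let $a,b$ have level $k\ge0$. The *exit scale* of $a$ is

$$\delta_a^+=\inf\Big(\{1\}\cup\big\{\delta\in(\delta_a,1]:\max_{j<k}V_{A_j}(\delta)\ge V_{A_k}(\delta)\big\}\Big),$$

computed for $\sigma_a$ at $x_a$. Put $a^+=(x_a,\delta_a^+,Z_a+B(x_a,\delta_a^+))$.

Let $\ell=\ell(a,b)=\max\{\delta_a,\delta_b,|x_a-x_b|\}$. If $0<\ell\le1$, put

$$a\wedge b=\big(x_a,\ \ell,\ (Z_a+B(x_a,\ell))\cap(Z_b+B(x_a,\ell))\big),$$

$$a*b=\begin{cases}a\wedge b&\text{if }\ell\ge\min\{\delta_a^+,\delta_b^+\},\\(a\wedge b)^+&\text{otherwise.}\end{cases}$$

Lem. 2.8 will show that $a^+$ and $a*b$ have level $k-1$. Both can be computed in $O(1)$ operations: the determinants are maximised at vertices, and the sums are obtained by Fourier–Motzkin elimination.

### 2.2 The inference rule

We first specify which pairs are combined. Let $\mathcal C$ be a finite family of constraints of one level, called its *members*, with at most one member of scale zero at any point.

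We use $R=2d+1$ dyadic grids, shifted by $(j/R)(1,\dots,1)$ for $0\le j<R$. Cubes are half-open and have side at most $1$, and points count as cubes of side $0$. The cubes of a grid are ordered first by their unit cube and then depth-first, so the cubes inside any given cube form an interval.

**Definition 2.4 (Graph of a family).** In each grid, make the following construction.

1. The *home* of a member $a$ is the smallest cube that contains $x_a$ and has side at least $\delta_a$. Members with the same home form a *group*.
2. Each group has an *active hub* and at most one *spare hub*. Hubs are present or former members of the group. The active hub is joined to all other members of the group, and the spare hub to some of them.
3. The *nodes* are the homes and the smallest cubes containing two homes. They form a forest under inclusion, the compressed quadtree. A home is *represented* by its active hub. Any other node has at least two children, and is represented by the active hub of the first home inside its second child. The representative of each node is joined to that of its parent, if the two differ.

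The *graph* of $\mathcal C$ is the union over the $R$ grids. Its vertices are the members and the hubs.

A hub may have many neighbours, so we cannot afford to remove it when it ceases to be a member. Instead, Lem. 2.12 chooses hubs so that the following invariant holds.

> **(H)** If a hub $h$ is no longer a member, then $\delta_h>0$, and we hold a list of $O(1)$ present members $a_i$ of its group such that $|v|_h\lesssim\max_i|v|_{a_i}$ for all $v$.

For $x\in\mathbb R^d$, let

$$\rho(x)=\min\Big\{1,\ \min_{a\in\mathcal C}\max\{\delta_a,|x-x_a|\}\Big\}.$$

In each grid, take the last home up to $x$ and the first home after $x$, and call the first member of each of these groups a *candidate* for $x$. Define $\tilde\rho(x)$ in the same way as $\rho(x)$, using only the candidates. Appendix A.2 describes a Whitney extension $\mathrm{Ext}(q)$ of polynomials $(q_a)_{a\in\mathcal C}$. Its jet at a point involves only the candidates of $O(1)$ points.

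**Definition 2.5 (Hierarchy and predictor).** Let $\mathcal C_r$ be the family of sample constraints. For $k=r,\dots,0$, let $\mathcal C_{k-1}$ consist of $a^+$ for every vertex $a$, and of $a*b$ for every edge $ab$, of the graph of $\mathcal C_k$. Each edge is taken with one fixed orientation. Put

$$\mu=\max_{a\in\mathcal C_{-1}}|(0,1)|_a.$$

Let $G_{-1}=0$. For $k=0,\dots,r$ and each vertex $a$ of level $k$, let $q_a$ minimise

$$\max\big\{|(J_{x_a}G_{k-1}+q,1)|_a,\ |q|_{x_a,\delta_a^+}\big\}\quad\text{over }q\in\mathcal P_k,\tag{3}$$

with a fixed rule for ties, and put $G_k=G_{k-1}+\mathrm{Ext}\big((q_a)_{a\in\mathcal C_k}\big)$. The *predictor* is $G_r$.

Problem (3) is a linear program of bounded size. The polynomials $q_a$ are not stored, but are computed when a query needs them. A member of scale zero can only arise as $a^+$ for a member $a$ of scale zero. Hence every level has at most one at each point, and every edge has $0<\ell\le1$.

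We will show that $\Lambda=c\mu$, for a suitable constant $c$, satisfies $\Lambda\le\|\mathcal D\|\lesssim\Lambda$. This number takes the place of the pairwise estimate in [3].

**Definition 2.6 (LACKI of order $s$).** Let $\bar e\ge0$ bound the observational error. Start with no data and $L_1=\bar e$. At step $n$:

1. Predict $F_n(x_n)$, where $F_n$ is the current predictor.
2. Observe $y_n$ and insert $(x_n,y_n,\bar e/L_n)$, replacing any earlier sample at $x_n$. If $\bar e=0$, the tolerance is $0$.
3. Put $L_{n+1}=\max\{L_n,\Lambda\}$.

### 2.3 Properties

The argument has three parts. Every constraint follows from boundedly many present samples, so $\mu$ is not too large. The corrections $q_a$ are compatible along edges, and hence for all pairs, so the predictor is a $C\mu$-fit. Finally, each graph changes in only $O(1)$ places per update.

We begin with the relation between domination and control.

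**Lemma 2.7.** *Fix $\sigma$ and $(x,\delta)$ with $\delta>0$.*

1. *If $A$ dominates $\sigma$, then $A$ controls $\sigma$. Moreover, there are $p_\beta\in C\sigma\cap CB(x,\delta)$, for $\beta\in A$, with $[p_\beta]_\beta=1$ and $[p_\beta]_{\beta'}=0$ for all other $\beta'\in A$.*
2. *If $A$ controls $\sigma$, then some subset of $A$ dominates $\sigma$.*
3. *If $A$ controls $\sigma$ and $\sigma$ is Whitney convex at $x$, then some monotonic label $A'\le A$ dominates $\sigma$.*

*Proof.* (1) Take elements of $\sigma$ that attain $V_A>0$, and let $(p_\beta)$ be the basis of their span with the stated coordinates. For $\gamma\notin A$ and $p\in\sigma$, Cramer's rule and the Schur complement formula give

$$p_\beta\in D\frac{V_{A\setminus\beta}}{V_A}\sigma,\qquad|[p_\beta]_\gamma|\le\frac{V_{(A\setminus\beta)\cup\gamma}}{V_A},\qquad\Big|[p]_\gamma-\sum_{\beta\in A}[p]_\beta[p_\beta]_\gamma\Big|\le\frac{V_{A\cup\gamma}}{V_A}.\tag{4}$$

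If $A$ dominates, all three ratios are bounded, and both claims follow.

(2) Let $|\cdot|_\sigma$ be the norm on the span of $\sigma$ whose unit ball is $\sigma$. Control gives $|[p]_\gamma|\lesssim|p|_\sigma+\max_{\beta\in A}|[p]_\beta|$ on this span. By the Hahn–Banach theorem, each coordinate is a bounded combination of the coordinates in $A$, plus a functional that is bounded on $\sigma$. Substitute this into every row of a determinant that attains $W$. Expand by multilinearity, and then along the bounded rows. The result is a bounded combination of minors whose rows lie in $A$. Hence $W\lesssim\max_{A'\subseteq A}V_{A'}$.

(3) By (2), it suffices to show that if a non-monotonic label $A$ dominates, then so does a smaller label. This step can be repeated at most $2^D$ times.

Let $V_A(\delta)\ge\theta W(\delta)$ with $0<\theta\le1$. Choose $\beta\in A$ and $\gamma=\beta+\mathbf 1_i\in\mathcal M\setminus A$. We work at scale $K\delta$, with $K\ge1$ to be chosen. At this scale, $V_{A'}/V_A\le1/\theta$ for all $A'>A$, and $V_{A\cup\gamma}/V_A\le K^{-\alpha}/\theta$. Put $\zeta=\max_{A'<A}V_{A'}/V_A$, and suppose that $\zeta\le1$.

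By (4), every $p_{\beta'}$ lies in $D\sigma$. Its coordinates are at most $1/\theta$ in modulus, and those later than $\beta'$ are at most $\zeta$. Whitney convexity gives

$$p:=T_i^xp_\beta/(K\delta)\in C_1\sigma,$$

with $C_1$ independent of $K$. The coordinates of $p$ are those of $p_\beta$ shifted by $\mathbf 1_i$, and this shift preserves $\prec$. So $[p]_\gamma=1$, all coordinates of $p$ are at most $1/\theta$, and those later than $\gamma$ are at most $\zeta$.

For $\beta'\in A$, the product $[p]_{\beta'}[p_{\beta'}]_\gamma$ is therefore at most $\zeta/\theta$ in modulus, whether $\beta'\prec\gamma$ or $\beta'\succ\gamma$. The last inequality in (4) yields

$$1\le C_1K^{-\alpha}/\theta+D\zeta/\theta.$$

Choose $K$ so that the first term is at most $1/2$. Then $\zeta\ge\theta/(2D)$, which also holds if $\zeta>1$. Returning to scale $\delta$ changes each ratio by a factor of at most $K^{w(\mathcal M)}$. Thus a smaller label dominates at $(x,\delta)$. ∎

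We will use two simple properties of control. If $A$ controls $\sigma$ at $(x,\delta)$, it controls every subset of $C(\sigma+B(x,\delta))$ there. If $A$ is also monotonic and $|x-y|\le\delta$, it controls these sets at $(y,\delta)$ too. This is because the $A$-coordinates at $x$ are bounded combinations of the $A$-coordinates at $y$.

**Lemma 2.8 (Levels decrease).** *Sample constraints have level $r$. Let $a,b$ have level $k\ge0$, with $0<\ell(a,b)\le1$. Then $a\wedge b$ has level $k$, while $a^+$ and $a*b$ have level $k-1$. Moreover, if $\delta_a^+>\delta_a$, then*

$$A_k\text{ dominates }\sigma_a\text{ at }(x_a,\delta)\text{ for all positive }\delta\in[\delta_a,\delta_a^+].\tag{5}$$

*Proof.* Condition (a) is immediate in each case, and (b) is Lem. A.1. The polyhedron of $a\wedge b$ is an intersection of two neighbourhoods of the origin, so it is not contained in $\mathcal P$. Statement (5) follows from (c), the definition of $\delta_a^+$ and continuity.

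By Lem. 2.7(3), condition (c) follows once we find a controlling label $A_j$ with $j$ at most the claimed level. For sample constraints take $A_r=\mathcal M$. For $a\wedge b$ take a label that dominates $\sigma_a$.

If $k=0$, all exit scales equal $1$ and we are done. Let $k\ge1$ and $\delta>\delta_a^+$. We claim that some $A_j$ with $j<k$ dominates $\sigma_a$ at $(x_a,\delta)$. If $\delta_a^+<1$, this follows from (c), because each ratio $V_{A_j}/V_{A_k}$ is nondecreasing in $\delta$ (or $V_{A_k}=0$). If $\delta_a^+=1$, then $W(\delta)\lesssim1=V_\emptyset$ by (a).

This $A_j$ controls $\sigma_a+B(x_a,\delta_a^+)$, so $a^+$ has level $k-1$. If $\ell\ge\delta_a^+$, it also controls $\sigma_{a\wedge b}$ at each scale $\delta>\ell$. If $\ell\ge\delta_b^+$, we argue with $b$ and move the base point to $x_a$. In the remaining case, $a*b=(a\wedge b)^+$ has level $k-1$ by what we have just shown. ∎

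#### 2.3.1 Regularity and sample-consistency

**Lemma 2.9 (Constraints follow from the data).** *For every member or hub $a$, at any level, there is a set $S_a$ of $O(1)$ present samples such that every $M$-fit of $S_a$ satisfies $a$ with bound $CM$.*

*Proof.* We use downward induction on the level. A sample constraint needs only its own sample. For $a^+$ take $S_a$. For $a*b$ take $S_a\cup S_b$ and apply (2).

For a hub $h$ that is no longer a member, take the union of the sets $S_{a_i}$ from (H), and let $F$ be an $M$-fit of it. Since $h$ and $a_i$ share a home, $|x_h-x_{a_i}|\le2\delta_{a_i}$. By (2) and (a), $|(J_{x_h}F,1)|_{a_i}\lesssim M$ for each $i$, and (H) gives the claim. Sizes and constants grow by a bounded factor per level. ∎

**Lemma 2.10 (Paths and candidates).**

1. *If distinct members $a,b$ have $\ell(a,b)\le1/(2R)$, the graph contains a path $a=v_0,\dots,v_n=b$ with $|x_{v_i}-x_a|\lesssim\ell(a,b)$ and $\sum_i\ell(v_i,v_{i+1})^\alpha\lesssim\ell(a,b)^\alpha$.*
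2. *We have $\rho\le\tilde\rho\le2R\rho$.*

*Proof.* (1) Let $\Delta\le1$ be the power of two with $R\ell(a,b)<\Delta\le2R\ell(a,b)$. Since $R$ is odd, the shifts are, modulo $\Delta$, the $R$ distinct multiples of $\Delta/R$. In each coordinate, at most one grid therefore separates $x_a$ from $x_b$ at scale $\Delta$. As $R>d$, some grid has a cube of side $\Delta$ that contains both points, and hence both homes.

In this grid, walk from $a$ to the active hub of its group. Continue through the representatives up to the lowest common ancestor of the two homes, and descend to $b$ in the same way. An edge within a group has $\ell$ at most the side of the home. An edge between representatives has $\ell$ at most the side of the parent node. Sides at least double with each upward step and never exceed $\Delta$, so the sum is bounded by a geometric series.

(2) If $\rho(x)=0$, then $x$ is itself a home. If $\rho(x)>1/(2R)$, there is nothing to prove. Otherwise, the argument above gives a cube of side at most $2R\rho(x)$ that contains $x$ and the home of a minimising member. This cube also contains a home adjacent to $x$ in the order. The candidate $a$ from that home has $\max\{\delta_a,|x-x_a|\}\le2R\rho(x)$. ∎

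**Proposition 2.11.** *The predictor is well defined and is a $C\mu$-fit of $\mathcal D$.*

*Proof.* Fix any $M>\mu$. We show by induction that $\|G_k\|\lesssim M$ and that $G_k$ satisfies all members of $\mathcal C_k$ with bound $CM$. For $k=-1$, this is the definition of $\mu$. Let $k\ge0$ and write $G=G_{k-1}$.

*Step 1: corrections exist.* Let $a$ be any constraint of level $k$ such that $G$ satisfies $a^+$ with bound $CM$. We claim that some $q\in\mathcal P_k$ has

$$|(J_{x_a}G+q,1)|_a\lesssim M,\qquad|q|_{x_a,\delta_a^+}\lesssim M.\tag{6}$$

If $\delta_a^+=\delta_a$, then $Z_{a^+}\subseteq2Z_a$ and $q=0$ works. Otherwise, the definition of $a^+$ gives some $u\in\mathcal P$ that satisfies (6). By (5), we can take the polynomials $p_\beta$ of Lem. 2.7(1) for $A_k$ at $(x_a,\delta_a^+)$. Then

$$q=u-\sum_{\beta\in A_k}[u]_\beta\,p_\beta$$

lies in $\mathcal P_k$. It still satisfies (6), since the subtracted sum lies in $CM\sigma_a\cap CMB(x_a,\delta_a^+)$. In particular, the minimiser $q_a$ of (3) exists and satisfies (6) for every vertex $a$.

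*Step 2: corrections are compatible along edges.* Let $ab$ be an edge and $\ell=\ell(a,b)$. There is $q\in\mathcal P_k$ with

$$|(J_{x_a}G+q,1)|_{a\wedge b}\lesssim M.\tag{7}$$

Indeed, $G$ satisfies $a*b$. In the first case of Def. 2.3 we take $q=0$. In the second we apply Step 1 to $a\wedge b$.

We claim that $|q-q_v|_{x_v,\ell}\lesssim M$ for both $v\in\{a,b\}$.

- If $\delta_v^+\le\ell$, then $q=0$, and the claim follows from (6) and (1).
- If $\delta_v^+>\ell$, subtract the vector in (6) from the vector in (7) and use (2). This gives $q-q_v\in CM(\sigma_v+B(x_v,\ell))$. By (5), $A_k$ controls $\sigma_v+B(x_v,\ell)$ at $(x_v,\ell)$. The $A_k$-coordinates of $q-q_v$ vanish because $q-q_v\in\mathcal P_k$. The claim follows.

Hence $|q_a-q_b|_{x_a,\ell(a,b)}\lesssim M$ for every edge.

*Step 3: corrections are compatible for all pairs.* Let $a,b$ be distinct members and $\ell=\ell(a,b)$. If $\ell\le1/(2R)$, sum along the path of Lem. 2.10. By (1) and (2),

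$$|q_a-q_b|_{x_a,\ell}\lesssim M\sum_i\big(\ell(v_i,v_{i+1})/\ell\big)^\alpha\lesssim M.$$

If $\ell>1/(2R)$, the same bound follows from $|q_v|_{x_v,1}\lesssim M$, which is a consequence of (6).

*Step 4: extension.* By Lem. A.2, $H=\mathrm{Ext}(q)$ has $\|H\|\lesssim M$ and $J_{x_a}H-q_a\in CMB(x_a,\delta_a)\subseteq CMZ_a$ for every member $a$. Together with (6), this shows that $G+H$ satisfies $a$ with bound $CM$.

For $k=r$, the induction says that $G_r$ is a $CM$-fit. The function $G_r$ does not depend on $M$, so we may let $M$ decrease to $\mu$. ∎

#### 2.3.2 Computational complexity

**Lemma 2.12.** *The graph of a family of $n$ constraints can be maintained, subject to (H), in $O(n)$ memory. Inserting or deleting a member takes $O(\log n)$ operations in the worst case and changes $O(1)$ vertices and edges. The candidates for a point can be found in $O(\log n)$ operations.*

*Proof.* We treat each grid separately.

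*The forest.* Keep the homes in a balanced search tree; two cubes can be compared in $O(1)$ operations. One search gives the candidates. The parent, children and representative of a node are found with $O(1)$ searches, because the homes inside a cube form an interval (cf. [20, Ch. 2]).

A node has at most $2^d$ children. The hub of a home represents at most two nodes: the home itself, and the smallest cube containing the home and its predecessor. Changing an active hub therefore changes $O(1)$ edges between representatives.

Creating or removing a home creates or removes at most two nodes and changes $O(1)$ parent links. The representative of a surviving node changes only if that node is the home in question, or its list of children changes, or it is represented through that home before or after the update. This again affects $O(1)$ edges.

*Choosing a hub.* A group of scale zero has one member, which is its hub. In any other group, each $Z_a$ is a neighbourhood of the origin. So $|v|_a=\max_{j\le J}|\varphi_{a,j}(v)|$ for linear functionals $\varphi_{a,j}$, where $J=O(1)$ is fixed by padding with zeros. Concatenate these functionals into one vector for each member.

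For a group of $g$ members, Lem. A.3 finds, in $O(g)$ operations, a member $h$ and $\lfloor g/b\rfloor$ disjoint lists of at most $b=O(1)$ members. The vector of $h$ is a bounded combination of the vectors in each list. Each list thus gives the inequality in (H). We discard a list when one of its members is deleted, using a pointer from the member to the list. Invariant (H) then holds as long as fewer than $\lfloor g/b\rfloor$ members have been deleted.

*Replacing a hub.* Divide the updates of a group into phases, and let $g$ be the size of the group when a phase starts. If $g<12b$, the phase is a single update. After it we choose a hub from the present members as above and rebuild the edges of the group at once.

Otherwise the phase lasts $\lfloor g/(4b)\rfloor$ updates. We spread the following $O(g)$ work evenly over them.

1. Compute a new hub and its lists from the members present at the start of the phase. Deleted records are marked and kept until they have been read.
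2. Make it the spare hub and join it to all present members.
3. Make it the active hub, so that the old hub becomes the spare.
4. Remove the edges of the old hub, and then drop it.

A new member is joined to the active hub, and also to the spare hub during stage 2. A deleted member loses its edges to the hubs, and remains a vertex only while it is itself a hub. Each update thus changes $O(1)$ edges, and the active hub is always joined to the whole group.

A hub computed from $g\ge12b$ members is dropped by the end of the following phase. By then the number of deletions is at most

$$\frac g{4b}+\frac{5g/4}{4b}<\Big\lfloor\frac gb\Big\rfloor.$$

A hub computed from fewer members is reconsidered after the next update. So (H) always holds. ∎

We can now state the main result.

**Theorem 2.13 (Smooth interpolation with logarithmic updates).** *Fix $d\ge1$ and $s>0$. There is a deterministic data structure that stores an arbitrary data set $\mathcal D$ of $N$ samples in $O(N)$ memory, and inserts or deletes a sample in $O(\log N)$ operations in the worst case. After every update it provides:*

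1. *a number $\Lambda$ with $\Lambda\le\|\mathcal D\|\le C\Lambda$, in $O(1)$ operations;*
2. *a set $S\subseteq\mathcal D$ of at most $C$ samples with $\|S\|\ge\Lambda$, in $O(1)$ operations;*
3. *a $C\Lambda$-fit $F$ of $\mathcal D$, whose jet $J_xF$ at any $x\in\mathbb R^d$ is computed in $O(\log N)$ operations.*

*The function $F$ does not depend on which queries are made.*

*Proof.* Maintain the hierarchy of Def. 2.5. By Lem. 2.12, one change in $\mathcal C_k$ costs $O(\log N)$ and causes $O(1)$ changes in $\mathcal C_{k-1}$. Also $|\mathcal C_{k-1}|\lesssim|\mathcal C_k|$. Since $r=O(1)$, the update and memory bounds follow.

Keep the numbers $|(0,1)|_a$, for $a\in\mathcal C_{-1}$, in a balanced search tree with a pointer to the maximum. Let $a$ attain $\mu$, and let $S=S_a$ be obtained by following the pointers in the proof of Lem. 2.9. Since $\delta_a=1$, every $M$-fit $F'$ of $S$ gives

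$$\mu\le|(J_{x_a}F',1)|_a+|J_{x_a}F'|_{x_a,1}\lesssim M.$$

So $\Lambda=c\mu\le\|S\|\le\|\mathcal D\|$ for a suitable $c$. Prop. 2.11 gives $\|\mathcal D\|\lesssim\mu$ and the fit $F=G_r$.

A jet of $G_k$ requires the candidates of $O(1)$ points, $O(1)$ linear programs (3), and $O(1)$ jets of $G_{k-1}$. The recursion has bounded depth, so it costs $O(\log N)$. It does not modify the structure. ∎

Building the structure by $N$ insertions gives the bounds of [6]. Part 2 contains the finiteness principle for finite sets. It also lets us run the greedy outlier removal of [7] without recomputing after each removal.

**Corollary 2.14 (Outliers).** *In $O(N\log N)$ operations one can partition $\mathcal D$ into sets $S_1,S_2,\dots$ of at most $C$ samples each, such that for every $j$,*

$$\|\mathcal D\setminus(S_1\cup\dots\cup S_j)\|\lesssim\min_{|U|\le j}\|\mathcal D\setminus U\|.$$

*Proof.* Repeatedly delete the set $S$ of Thm. 2.13, which is nonempty while data remain. If data remain after $j$ rounds and $|U|\le j$, then some $S_i$ with $i\le j+1$ misses $U$. The left side is at most $\|\mathcal D\setminus(S_1\cup\dots\cup S_{i-1})\|\lesssim\|S_i\|\le\|\mathcal D\setminus U\|$. ∎

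#### 2.3.3 Guarantees for online learning

We next count the steps at which smoothness and past data leave the next value uncertain. Let $\mathcal N(X,\delta)$ be the least number of cubes of side $\delta$ that cover a set $X$.

**Proposition 2.15.** *Let $x_1,x_2,\ldots\in X$ and $0<h\le1$. Put*

$$r_n=\max\{|g(x_n)|:\|g\|\le1,\ |g(x_i)|\le h^s\text{ for all }i<n\}.$$

*Then $\#\{n:r_n>Ch^s\}\lesssim\sum_\delta\mathcal N(X,\delta)$, where $\delta$ runs over the powers of two in $[h,1]$.*

*Proof.* Let $\sigma_n(x)$ be the set of jets $J_xg$ of the functions $g$ in the definition of $r_n$. These sets are compact by the Arzelà–Ascoli theorem, and they decrease with $n$.

Suppose that a label controls $\sigma_n(x)$ at $(x,\delta)$ with constant $K$, and that $|x-y|\le c\delta$. By (2), it also controls $\sigma_n(y)$ at $(x,\delta)$. Moving the base point to $y$ changes each coordinate of $p$ by $O(c)|p|_{x,\delta}$, which can be absorbed if $c$ is small in terms of $K$. The label then controls $\sigma_n(y)$ at $(y,\delta)$, with a constant depending only on $K$. We use this transfer twice, and fix $c$ small enough for both uses.

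Consider triples $(A,\delta,y)$, where $A$ is a label, $\delta\in[h,1]$ is a power of two, and $y\in c\delta\mathbb Z^d$ lies within $c\delta$ of $X$. Their number is $O(\sum_\delta\mathcal N(X,\delta))$. Call a triple *settled* at time $n$ if $A$ controls $\sigma_n(y)$ at $(y,\delta)$ with a fixed large constant $K_1$. A settled triple stays settled. It therefore suffices to show that $r_n\lesssim h^s$ whenever no triple becomes settled between times $n$ and $n+1$.

Put $x=x_n$. Write $V,W$ for the volumes of $\sigma_n(x)$ at $x$, and $V',W'$ for those of $\sigma_{n+1}(x)$. The function $W'$ is a maximum of at most $2^D$ powers of $\delta$. So $[h,1]$ splits into at most $2^D$ intervals $[\delta_1,\delta_2]$, on each of which one label $A$ attains $W'$.

By Lem. 2.7(1), this label controls $\sigma_{n+1}(x)$ at scale $\delta_1$, and hence at the power of two $\delta\in[\delta_1,2\delta_1)$. By the first transfer, a triple $(A,\delta,y)$ with $|x-y|\le c\delta$ is settled at time $n+1$, provided $K_1$ is large enough. It was thus already settled at time $n$. By the second transfer, $A$ controls $\sigma_n(x)$ at $(x,\delta_1)$. Lem. 2.7(2) gives $A'\subseteq A$ with

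$$W(\delta_1)\lesssim V_{A'}(\delta_1)\le(\delta_2/\delta_1)^{w(A)}W(\delta_2)=\frac{W'(\delta_1)}{W'(\delta_2)}W(\delta_2).$$

Multiply over the intervals. Since $W(1)\lesssim1\le W'(1)$, we obtain $W(h)\lesssim W'(h)$.

Now work at $(x,h)$. On $\sigma_{n+1}(x)$ we have $|[p]_0|\le1$. Expanding along this row shows that some label $A\not\ni0$ has $V'_A\ge W'/D$. Take polynomials that attain $V'_A$, and append $p\in\sigma_n(x)$ with $[p]_0=r_n/h^s$. Expanding their determinant with rows $A\cup\{0\}$ along row $0$ gives

$$(r_n/h^s)\,V'_A\le V_{A\cup0}+DV_A\le(D+1)W.$$

Hence $r_n/h^s\lesssim W(h)/W'(h)\lesssim1$. ∎

**Theorem 2.16 (Prediction errors).** *Run the rule of Def. 2.6 on arbitrary inputs, with $|y_n-f(x_n)|\le\bar e$ and $\bar L=\max\{\|f\|,\bar e\}\in(0,\infty)$. Step $n$ takes $O(\log n)$ operations in the worst case, and $\|F_n\|\lesssim L_n\le\bar L$.*

*Put $\eta_n=|F_n(x_n)-f(x_n)|$. There is a constant $C_0$ for which the following holds. Let $\varepsilon>C_0\bar e$, $\kappa>0$ and $K\ge1$. Let $X$ satisfy $\mathcal N(X,\delta)\le K\delta^{-\kappa}$ whenever $\min\{1,(\varepsilon/\bar L)^{1/s}\}\le\delta\le1$. Then*

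$$\#\{n:x_n\in X,\ \eta_n>\varepsilon\}\le C_\kappa K(\bar L/\varepsilon)^{\kappa/s}.$$

*In particular, inputs in the unit cube produce $O((\bar L/\varepsilon)^{d/s})$ errors larger than $\varepsilon$.*

*Proof.* After step $n$, the target is a $\max\{\|f\|,L_n\}$-fit of the stored data. Since $\Lambda\le\|\mathcal D\|$, induction gives $L_n\le\bar L$. The running time and the bound on $\|F_n\|$ follow from Thm. 2.13. In particular $\eta_n\lesssim\bar L$, so we may assume $\varepsilon\lesssim\bar L$.

If $\bar e=0$, then $(F_n-f)/(C\bar L)$ has norm at most $1$ and vanishes at all earlier inputs. The claim follows from Prop. 2.15, applied to the inputs that lie in $X$ with $h^s=c\varepsilon/\bar L$.

Let $\bar e>0$. Thm. 2.13 gives

$$|F_n(x_i)-f(x_i)|\lesssim\bar eL_n/L_i\quad(i<n),\qquad\eta_n\lesssim L_{n+1}.\tag{8}$$

The second bound follows from the first, applied to $F_{n+1}$ at $x_n$, and from $\bar e\le L_n$.

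Fix a horizon and divide the steps into epochs on which $2^j\le L_n<2^{j+1}$. Let $n^*$ be the last step of an epoch, and let $n<n^*$ belong to the same epoch. By (8), the function $F_n-F_{n^*}$ has norm $O(2^j)$, is $O(\bar e)$ at the earlier inputs of the epoch, and has modulus at least $\eta_n-O(\bar e)$ at $x_n$.

Put $h^s=c\varepsilon/2^j$ with $c$ small, and then choose $C_0$ large. If $h>1$, no such $n$ has $\eta_n>\varepsilon$, by (8). Otherwise Prop. 2.15 bounds the number of such $n$ with $x_n\in X$ by $C_\kappa K(2^j/\varepsilon)^{\kappa/s}$. The sum over $2^j\le\bar L$ has the required order.

It remains to count last steps with $\eta_{n^*}>\varepsilon$. For these, $c\varepsilon\le L_{n^*+1}\le\bar L$ by (8). Apart from the final epoch, these values lie in distinct dyadic ranges. Their number is $O(1+\log^+(\bar L/\varepsilon))$, which is also of the required order. No bound depends on the horizon. ∎

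*Remark.* The order $(\bar L/\varepsilon)^{d/s}$ is optimal for deterministic rules, even with exact observations and known $\bar L$. For $\varepsilon\le c\bar L$, the unit cube holds $c'(\bar L/\varepsilon)^{d/s}$ disjoint bumps of height $2\varepsilon$ whose signed sums all have norm at most $\bar L$. Query their centres in turn and choose each sign against the prediction.

## 3 Smooth inference and model-reference adaptive control

We use the discrete-time setting of [3, Sec. 3.2]. The state $x_n\in\mathbb R^d$ should follow a reference $\xi_n$. The controller cancels an unknown drift $f$ with the current predictor and applies linear feedback to $e_n=\xi_n-x_n$. This gives

$$e_{n+1}=\Phi e_n+\Psi\big(F_n(x_n)-f(x_n)\big),\tag{9}$$

where $\Phi$ and $\Psi$ are fixed matrices and $\Phi$ has spectral radius less than one. Each component of $f$ is learned by the rule of Def. 2.6, from observations with error at most $\bar e$. For LACKI, [3] shows that the tracking error converges to a neighbourhood of zero, without a rate.

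**Theorem 3.1 (Tracking).** *Suppose that each component of $f$ has finite norm $\|\cdot\|$. Let the reference lie in a set $\Xi$ with $\mathcal N(\Xi,\delta)\le K\delta^{-\kappa}$ for $\delta\le1$, where $0<\kappa\le d$. Assume that $s>1$ or $\kappa=d$. Then the state is bounded, and for $T\ge2$,*

$$\sum_{n\le T}|e_n|\le C_1\bar eT+C_2\begin{cases}T^{1-s/\kappa}&\text{if }s<\kappa,\\\log T&\text{if }s=\kappa,\\1&\text{if }s>\kappa.\end{cases}$$

*Here $C_1$ depends only on $d,s,\Phi,\Psi$, and $C_2$ does not depend on $T$.*

*Proof.* In this proof, implicit constants may depend on everything except $n$, $T$ and $\varepsilon$. Let $\eta_n$ be the largest prediction error among the components, and put $E(\varepsilon)=\#\{n:\eta_n>\varepsilon\}$. By (9), there is $\lambda\in(0,1)$ with

$$|e_n|\lesssim\lambda^n+\sum_{j=1}^{n-1}\lambda^j\eta_{n-j}.\tag{10}$$

The $\eta_n$ are bounded by Thm. 2.16, and hence so is the state. The same theorem then gives

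$$E(\varepsilon)\lesssim\varepsilon^{-\theta}\quad\text{for all }\varepsilon>C_0\bar e,\tag{11}$$

with $\theta=d/s$.

Suppose that $s>1$. We show that (11) improves itself. Put $h=\varepsilon^{1/s}$. If $|e_n|>h$, then (10) implies that $\lambda^n>ch$, or that $\eta_{n-j}>ch\lambda^{-j/2}$ for some $j\ge1$. For small $\varepsilon$ we have $ch\ge\varepsilon$, so (11) applies to these thresholds. Therefore

$$\#\{n:|e_n|>h\}\lesssim\log(2/h)+\sum_{j\ge1}E(ch\lambda^{-j/2})\lesssim h^{-\theta}.$$

At every other step, $x_n$ lies in the $h$-neighbourhood $X$ of $\Xi$. This set has $\mathcal N(X,\delta)\lesssim\delta^{-\kappa}$ for $h\lesssim\delta\le1$. By Thm. 2.16,

$$E(\varepsilon)\lesssim\varepsilon^{-\theta/s}+\varepsilon^{-\kappa/s}.$$

For $\varepsilon$ bounded away from zero, this follows directly from (11) and the boundedness of $\eta_n$. So $\theta$ can be replaced by $\max\{\theta,\kappa\}/s$. After finitely many repetitions, (11) holds with $\theta=\kappa/s$. If $\kappa=d$, it did so from the start.

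The $j$th largest of $\eta_1,\dots,\eta_T$ is thus at most $C_0\bar e+O(j^{-s/\kappa})$. Finally, (9) bounds $\sum_{n\le T}|e_n|$ by a multiple of $|e_1|+\sum_{n\le T}\eta_n$, with a factor depending only on $\Phi$ and $\Psi$. Summing over $j$ completes the proof. ∎

For example, samples of a smooth periodic orbit have $\kappa=1$. With exact observations and any $s>1$, the tracking errors are then summable, whatever the dimension of the state.

## 4 Conclusions

Nearly minimal smooth interpolation can be maintained at the cost of a bounded number of search-tree operations per insertion, deletion or evaluation. The reason is that the whole problem reduces to $O(N)$ local constraints, of which one update changes only $O(1)$. Lazy adaptation of the constant thereby extends to every order of smoothness, with optimal error counts along arbitrary trajectories and explicit tracking rates.

The results are theoretical. Our constants grow very quickly with $d$ and $s$, the analysis assumes exact arithmetic, and we report no experiments. The batch bounds that we match are believed to be best possible [8], but we prove no lower bound on running time. Future work could seek practical constants for small $d$ and $s$, and a version that also adapts to an unknown smoothness.

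## A Supplementaries

### A.1 Whitney convexity

Facts of the following kind are standard in [5, 6]. We include the version we need.

**Lemma A.1.** *The set $\sigma$ of a sample constraint is Whitney convex at its input. Whitney convexity at $x$ is preserved by intersection. If $\sigma$ is Whitney convex at $x$ and $|x-y|\le\ell$, then $\sigma+B(y,\ell)$ is Whitney convex at $y$.*

*Proof.* The map $T_i^x$ sends $B(x,\delta)$ into $\delta B(x,\delta)$, and its values vanish at $x$. This gives the first claim: use scale $\delta$ if $\delta\le1$, and scale $1$ otherwise. The second claim is immediate.

For the third we may assume $\ell>0$. Let $p=p'+u\in B(y,\delta)$ with $p'\in\sigma$ and $u\in B(y,\ell)$. If $\delta\le\ell$, then $T_i^yp\in\delta B(y,\ell)$ and we are done. If $\delta>\ell$, then $T_i^yu\in\delta B(y,\ell)$ and $p'\in CB(x,\delta)$. With $g(z)=(z_i-x_i)p'(z)$,

$$T_i^yp'=T_i^xp'+(x_i-y_i)p'+(J_yg-J_xg).$$

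The first two terms lie in $C\delta\sigma$. The derivatives of $g$ of order $m+1$ are $O(\delta^\alpha)$. Taylor's theorem therefore gives $|J_yg-J_xg|_{y,\ell}\lesssim\delta^\alpha\ell^{1-\alpha}\le\delta$. ∎

### A.2 The extension operator

This is Whitney's classical construction [21, Ch. VI], with $\rho$ in place of the distance to a set. Note that $\rho$ is $1$-Lipschitz. If $\tilde\rho(x)<1$, put $\pi_x=q_a$ for the first candidate $a$ that attains $\tilde\rho(x)$. Otherwise put $\pi_x=0$.

Let $\mathcal Q$ consist of the unshifted dyadic cubes $Q$, with centre $x_Q$ and side $\delta_Q>0$, such that

$$\tilde\rho(x_Q)/(64R^2)\le\delta_Q\le\tilde\rho(x_Q)/(4R).$$

By Lem. 2.10(2), $\delta_Q\le\rho(x_Q)/2$, and $\rho$ is comparable to $\delta_Q$ on the doubled cube. If $\rho(x)>0$, the cube containing $x$ with side in $(\rho(x)/(16R),\rho(x)/(8R)]$ belongs to $\mathcal Q$. So $\mathcal Q$ covers $\{\rho>0\}$. Each point $x$ lies in $O(1)$ doubled cubes, which can be listed by testing the $O(1)$ nearby cubes of side comparable to $\tilde\rho(x)$.

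Fix a piecewise polynomial $C^{m+1}$ function $\psi\ge0$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Normalise the functions $\psi((x-x_Q)/\delta_Q)$ to a partition of unity $(\theta_Q)$ on $\{\rho>0\}$, and put

$$\mathrm{Ext}(q)=\sum_{Q\in\mathcal Q}\theta_Q\,\pi_{x_Q}.$$

A zero of $\rho$ is the base point of a unique member $a$ of scale zero. Near it, $\pi_x=q_a$, because the family is finite. The sum equals $q_a$ there, and we extend it by continuity.

**Lemma A.2.** *Suppose that $|q_a|_{x_a,1}\le M$ and $|q_a-q_b|_{x_a,\ell(a,b)}\le M$ for all members $a,b$. Then $H=\mathrm{Ext}(q)$ satisfies $\|H\|\lesssim M$ and $|J_{x_a}H-q_a|_{x_a,\delta_a}\lesssim M$.*

*Proof.* The hypotheses, (1), (2) and Lem. 2.10(2) give

$$|\pi_x|_{x,1}\lesssim M,\qquad|\pi_{x_a}-q_a|_{x_a,\delta_a}\lesssim M,\qquad|\pi_x-\pi_y|_{x,\delta}\lesssim M\ \text{ if }\delta\gtrsim\rho(x)+|x-y|.$$

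Where some $\pi$ was set to zero, the scale in question is bounded below, and the first hypothesis suffices.

For $\rho(x)>0$, write $H-\pi_x=\sum_Q\theta_Q(\pi_{x_Q}-\pi_x)$. Since $|\partial^\beta\theta_Q|\lesssim\delta_Q^{-|\beta|}$, Leibniz' rule gives

$$|\partial^\beta(H-\pi_x)(x)|\lesssim M\rho(x)^{s-|\beta|}\qquad(|\beta|\le m+1).$$

Thus $|J_xH-\pi_x|_{x,\rho(x)}\lesssim M$ for all $x$. This bounds the derivatives of $H$ up to order $m$. It also gives the claim at $x_a$, since $\rho(x_a)\le\delta_a$.

If $|x-y|\ge\rho(x)/2$, comparison with $\pi_x$ and $\pi_y$ gives $|J_xH-J_yH|_{x,|x-y|}\lesssim M$, which contains the Hölder condition. If $|x-y|<\rho(x)/2$, the derivatives of order $m+1$ are $O(M\rho(x)^{\alpha-1})$ on the segment from $x$ to $y$. Those of order $m$ then differ by $O(M|x-y|^\alpha)$. ∎

### A.3 A vector that survives many deletions

**Lemma A.3.** *For each $p\ge0$ there is an integer $b=b(p)\ge1$ with the following property. Given $v_1,\dots,v_n\in\mathbb R^p$ with $n\ge1$, one can find in $O_p(n)$ operations an index $h$ and $\lfloor n/b\rfloor$ disjoint nonempty sets of at most $b$ indices, such that each set $S$ gives a representation*

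$$v_h=\sum_{i\in S}t_iv_i,\qquad\sum_{i\in S}|t_i|\le b.$$

*Proof.* We use induction on $p$, with $b(0)=1$. Let $b'=b(p-1)$ and $b=2b'+p2^p$. We may assume $n\ge b$. Let $\nu$ be a median of the norms $|v_i|$. If $\nu=0$, take a zero vector and singletons. Otherwise split the vectors into $\lfloor n/2\rfloor$ *long* ones, of norm at least $\nu$, and $\lceil n/2\rceil$ *short* ones, of norm at most $\nu$.

At least a fraction $1/p$ of the long vectors attain their norm in the same coordinate, say the first. Multiply each of them by a scalar of modulus at most $1$ so that this coordinate equals $\nu$. Now equalise the other coordinates one at a time. Take a median of the coordinate, pair the upper half of the vectors with the lower half, and replace each pair by a convex combination whose coordinate equals the median. This halves the number of vectors and preserves the coordinates already equalised.

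We end with $\lfloor n/(p2^p)\rfloor$ disjoint sets of $2^{p-1}$ long vectors. Each represents the same vector $u$, whose first coordinate is $\nu$, with coefficients of total modulus at most $1$.

For each short vector put $v_i'=v_i-\lambda_iu$, where $\lambda_i=v_{i,1}/\nu\in[-1,1]$. These vectors have first coordinate zero. The induction hypothesis gives an index $h$ and $\lfloor n/(2b')\rfloor$ disjoint sets $S'$ of short indices with $v_h'=\sum_{S'}t_iv_i'$. Hence

$$v_h=\sum_{S'}t_iv_i+\Big(\lambda_h-\sum_{S'}t_i\lambda_i\Big)u.$$

Join $\lfloor n/b\rfloor$ of the sets $S'$ to distinct sets that represent $u$. Each union has at most $b'+2^{p-1}$ indices, and its coefficients have total modulus at most $2b'+1$. All medians are found by linear-time selection. ∎
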